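# Second-Order Asymptotics of Two-Sample Tests on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sample test receives $n$ independent observations from each of two unknown distributions and must decide whether the distributions coincide. On finite alphabets, Harsha, Ravi, and Koch showed that the Gutman test and all other tests based on invariant divergences have the same second-order term, of order $\sqrt n$, in the logarithm of the type-II error. They left open infinite alphabets and non-invariant divergences. This paper treats both. First, their expansion is extended to countable alphabets for bounded, locally quadratic $f$-divergences and a threshold tuned to the null distribution. Second, for the permutation threshold, which is valid under every null distribution, the second-order term is characterized by a variational formula. It has order $n^{2/3}$ for geometric tails and $n/\ln n$ for power-law tails, with explicit constants that depend on the divergence. No valid threshold improves these orders, and for power laws the best constant is determined. Third, the second-order term of non-invariant and non-smooth divergences is obtained on finite alphabets. On infinite alphabets, total variation can improve on the Gutman test by a polynomial factor in this term.

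## I. Introduction

Given independent and identically distributed (i.i.d.) samples $X^n$ from $P_1$ and $Y^n$ from $P_2$, the two-sample problem asks for a decision between
$$H_0:P_1=P_2\qquad\text{and}\qquad H_1:P_1\neq P_2$$
when neither distribution is known. The test of Gutman [2], studied further in [3], [4], thresholds the Jensen–Shannon (JS) divergence between the two empirical distributions. Kernel tests threshold the maximum mean discrepancy (MMD) [5]. Zhu *et al.* [6] proved that, at a fixed type-I error $\epsilon$, the best exponent of the type-II error $\beta_n$ is twice the Bhattacharyya distance $D_{\rm B}$. Recent first-order results for finite alphabets appear in [7] and [8], the latter including a permutation test.

The closest work is that of Harsha, Ravi, and Koch [1], which builds on their one-sample analysis [9]. For an alphabet of size $k$, an invariant divergence, and the best constant threshold, [1, Th. 2] gives
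$$-\ln\beta_n=2nD_{\rm B}-\sqrt{nV\,\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)}+o(\sqrt n). \tag{1}$$
Here $V$ is a variance defined in Section II and $\mathsf Q^{-1}_{\chi^2_{k-1}}$ is the inverse chi-square tail function. Two problems are left open in [1, Sec. VI]. One is to pass to infinite alphabets, where the quantile in (1) diverges. The other is to treat non-invariant divergences, whose null quantile depends on the unknown null distribution.

We obtain the following results.

1. Expansion (1) extends to countable alphabets, with the quantile replaced by an effective alphabet size (Theorem 1).
2. On an infinite alphabet, no useful constant threshold is valid under all null distributions. For the permutation threshold we find a variational formula for the second-order term (Theorem 2). Every order $n^r$ with $1/2<r<1$ occurs, as does $n/\ln n$, and invariant divergences no longer perform alike (Corollary 1).
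3. For power-law tails we determine the optimum over all valid thresholds that depend on the pooled sample. A single rule attains it, and this rule can be strictly better than the permutation threshold (Theorem 3).
4. On finite alphabets we find the second-order term for non-invariant divergences, including the MMD and total variation (Theorem 4). On infinite alphabets, total variation can have a term of order at most $\sqrt n$ where the Gutman test has $n/\ln n$ (Proposition 1).

Rare symbols are known to harm likelihood-ratio and chi-square statistics; see [10] for consistency on growing alphabets and [11] for numerical evidence on homogeneity tests. Our results quantify such an effect at a fixed alternative. The proofs use standard tools: Poissonization and occupancy counts [13], exponential tilting, and a coupling in the style of Hájek [14]. The rule in Theorem 3 compares occupancy counts with their expectations, an idea used for estimation in [15].

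Section II fixes the setting and Section III defines the tests. Section IV treats constant thresholds, Section V universal thresholds on infinite alphabets, and Section VI non-invariant divergences. Proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal Z=\{1,\dots,k\}$ with $k\ge2$, or $\mathcal Z=\mathbb N$. Let $x_i$ and $y_i$ count the occurrences of symbol $i$ in the independent samples $X^n$ and $Y^n$. The *pooled counts* are $\mathbf m=\mathbf x+\mathbf y$, and we call $(\mathbf x,\mathbf y)$ a *split* of $\mathbf m$.

Write $\alpha_n(P)$ for the probability of rejecting $H_0$ when both samples come from $P$. Fix $0<\epsilon<1$. A test has *level* $\epsilon$ if $\alpha_n(P)\le\epsilon$ for every $P$. Write $\beta_n$ for the probability of accepting $H_0$ under a fixed pair $P_1\ne P_2$ of strictly positive distributions.

Define $D_{\rm B}=-\ln\sum_i\sqrt{P_{1i}P_{2i}}$ and
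$$P_i^*=e^{D_{\rm B}}\sqrt{P_{1i}P_{2i}},\qquad \theta_i=\tfrac12\ln\frac{P_{1i}}{P_{2i}}-c_0,\qquad V=2\sum_iP_i^*\theta_i^2,$$
where $c_0$ makes $\sum_iP_i^*\theta_i=0$. There are constants $c_1,c_2>0$ such that
$$P_i^*e^{\theta_i}=c_1P_{1i},\qquad P_i^*e^{-\theta_i}=c_2P_{2i},\qquad c_1c_2=e^{2D_{\rm B}}. \tag{2}$$
In particular, $\sum_iP_i^*e^{|\theta_i|}<\infty$ and $0<V<\infty$. In the notation of [1], $V=V_{\rm KL}(P^*\|P_1)+V_{\rm KL}(P^*\|P_2)$.

We study the second-order term $\Delta_n$ defined by
$$-\ln\beta_n=2nD_{\rm B}-\Delta_n,$$
so a smaller $\Delta_n$ is better. Let $\mathbb P^*$ and $\mathbb E^*$ refer to two samples from $P^*$. By (2),
$$\Delta_n=\ln\mathbb E^*\big[\mathbf 1\{H_0\text{ is accepted}\}\,e^{L}\big],\qquad L=\sum_i\theta_i(x_i-y_i). \tag{3}$$
Under $\mathbb P^*$, $L$ has mean zero and variance $nV$. Chebyshev's inequality therefore gives
$$\Delta_n\ge-O(\sqrt n)\quad\text{whenever }\alpha_n(P^*)\le\epsilon. \tag{4}$$

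### A. Order Notation

We write $f_n\sim g_n$ if $f_n/g_n\to1$, and $f_n\asymp g_n$ if the ratio is eventually bounded above and below by positive constants. The constants $c,C>0$ may change from line to line. Put
$$K_n(P)=\sum_i\min(1,nP_i),\qquad K_n=K_n(P_1)+K_n(P_2),\qquad B_n=\sum_i\ln(1+nP_i^*).$$
Up to constant factors, $K_n(P)$ is the expected number of distinct symbols in a sample. It is $o(n)$, and it diverges if $P$ has infinite support. We have $K_n(P^*)=O(K_n)$ and $B_n\ge c\ln n$. Since $\ln(1+\lambda)\le C\lambda^{1/4}\min(1,\lambda)^{3/4}$, Hölder's inequality gives
$$B_n\le Cn^{1/4}K_n(P^*)^{3/4}=o\big(\sqrt{nK_n(P^*)}\big). \tag{5}$$

## III. Divergence-Based Two-Sample Tests

### A. Divergence

**Definition 1.** A divergence is *regular* if it has the form
$$D(S\|R)=\sum_i(S_i+R_i)\,\phi\Big(\frac{S_i-R_i}{S_i+R_i}\Big),$$
where $\phi:[-1,1]\to[0,\infty)$ is convex and continuous, and $\phi(z)=z^2+o(z^2)$ as $z\to0$. Terms with $S_i=R_i=0$ are zero.

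Up to scaling, this covers every bounded $f$-divergence with $0<f''(1)<\infty$. The smooth ones are invariant in the sense of [1]. Three examples are:

| Divergence | $\phi(z)$ | $\phi(1)$ |
|---|---|---|
| $4D_{\rm JS}$ (Gutman) | $(1+z)\ln(1+z)+(1-z)\ln(1-z)$ | $2\ln2$ |
| Pearson's two-sample statistic | $z^2$ | $1$ |
| Squared Hellinger | $2(1-\sqrt{1-z^2})$ | $2$ |

Rényi divergences of order in $(0,1)$ are increasing functions of regular divergences and define the same tests.

For regular $D$, put $g(x,y)=(x+y)\phi\big(\frac{x-y}{x+y}\big)$ with $g(0,0)=0$, and
$$\mu(m)=\mathbb E\,g(\xi,m-\xi)\ \text{ for }\xi\sim{\rm Bin}(m,\tfrac12),\qquad s(x,y)=\mu(x+y)-g(x,y).$$
We call $s$ the *slack*. We have $cz^2\le\phi(z)\le Cz^2$, and $(2\xi-m)^2/m$ has mean $1$ and second moment at most $3$. Hence, for $m\ge1$,
$$c\le\mu(m)\le C,\qquad {\rm Var}\,g(\xi,m-\xi)\le C,\qquad \lim_{m\to\infty}\mu(m)=1. \tag{6}$$
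In particular $\bar s=\sup s$ is finite. The set $\mathcal S=\{(x,y):s(x,y)>0\}$ contains $(1,1)$ and excludes $(0,0)$.

### B. Divergence Tests

Let $P_{X^n}=\mathbf x/n$, $P_{Y^n}=\mathbf y/n$, and $T=nD(P_{X^n}\|P_{Y^n})$. For regular $D$, $T=\sum_ig(x_i,y_i)$.

**Definition 2.** A *threshold rule* is a function $q$ of the pooled counts. The associated divergence test accepts $H_0$ if and only if $T\le q(\mathbf m)$.

Under $H_0$, the conditional law of the split given $\mathbf m$ does not depend on $P$: a uniformly random half of the pooled observations forms the first sample. The *permutation threshold*
$$q_\epsilon(\mathbf m)=\min\{q:\Pr(T>q\mid\mathbf m)\le\epsilon\}$$
thus yields a test of level $\epsilon$ for every $n$ [12, Ch. 15].

**Remark 1.** Boundedness of the divergence is needed when $\mathcal Z=\mathbb N$. Suppose, say, that $\phi(1)=\infty$, as for one direction of the Kullback–Leibler divergence. If $r$ symbols have $m_i=1$ and $1-2^{-r}>\epsilon$, then $q_\epsilon(\mathbf m)=\infty$. Take $r$ symbols of total mass at most $\delta$ under both $P_1$ and $P_2$. This gives $\beta_n\ge c(1-\delta)^{2n}$ for every $\delta>0$, so even the first-order exponent is zero.

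## IV. Asymptotics of Divergence Tests with Constant Thresholds

We begin with the criterion of [1]: the threshold is constant, and the type-I constraint is imposed at a given null distribution.

**Theorem 1.** *Let $\mathcal Z$ be finite or infinite, and let $D$ be regular.*

*(a) If the constant thresholds $q_n=o(n)$ satisfy $B_n=o(\sqrt{nq_n})$, then $\Delta_n\sim\sqrt{nVq_n}$.*

*(b) Let $P$ be strictly positive with $B_n=o(\sqrt{nK_n(P)})$. Then*
$$\sup_{q_n:\ \alpha_n(P)\le\epsilon}(-\ln\beta_n)=2nD_{\rm B}-(1+o(1))\sqrt{nVd_n}, \tag{7}$$
*where $d_n=\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)$ for finite $\mathcal Z$. For infinite $\mathcal Z$,*
$$d_n=\sum_i\mathbb E\,\mu(M_i)\asymp K_n(P),\qquad M_i\sim{\rm Bin}(2n,P_i).$$

*Proof:* See Appendix D.

The condition in (b) holds for every $P$ if $\sum_i\sqrt{P_i^*}<\infty$, since then $B_n=o(\sqrt n)$. By (5), it also holds whenever $P^*\le CP$. For finite $\mathcal Z$, (7) is (1). For infinite $\mathcal Z$, the second-order term has order $\sqrt{n\ln n}$ if $P$ is geometric, and order $n^{(1+1/a)/2}$ if $P_i\asymp i^{-a}$.

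These tests need not have level $\epsilon$, even for finite $\mathcal Z$. Consider the Gutman test with $k=2$, $\epsilon=0.05$, and $P=(2/n,1-2/n)$. With limiting probability $2e^{-2}(1-5e^{-2})>0.087$, symbol $1$ occurs at least three times in one sample and never in the other. Then $T\ge6\ln2>4.15$, whereas $\mathsf Q^{-1}_{\chi^2_1}(0.05)<3.85$. By part (a), no constant threshold of level $0.05$ attains (1).

For $\mathcal Z=\mathbb N$, a constant threshold of level $\epsilon$ never rejects. Indeed, under a sufficiently diffuse $P$, all observations are distinct with probability close to one, and $T$ then takes its largest value $n(\phi(1)+\phi(-1))$.

## V. Asymptotics of Universal Divergence Tests on Infinite Alphabets

Let $u_i=\min(1,nP_{1i})$ and $v_i=\min(1,nP_{2i})$. Define
$$Y_i(t)=\sup_{(x,y)\in\mathcal S}u_i^xv_i^ye^{ts(x,y)},\qquad \Lambda_n(t)=\sum_i\ln\big(1+Y_i(t)\big),$$
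$$\Psi_n=\inf_{t>0}\Big\{\frac{nV}{4t}+\Lambda_n(t)\Big\}. \tag{8}$$

**Theorem 2.** *Let $\mathcal Z=\mathbb N$ and let $D$ be regular. For every strictly positive pair $P_1\ne P_2$, the test with the permutation threshold satisfies*
$$-\ln\beta_n=2nD_{\rm B}-(1+o(1))\Psi_n+O\big(\sqrt{nK_n}\big), \tag{9}$$
*and $\Psi_n=o(n)$.*

*Proof:* See Section V-A for an outline and Appendix E for the details.

Each $\phi$ in the table is even and satisfies $\phi(z)\le\phi(1)z^2$. Then $s(x,0)=s(0,x)\le0$ and $s(x,y)\le\phi(1)=s(1,1)$, so that
$$Y_i(t)=u_iv_ie^{t\phi(1)}.$$

No tail assumption is needed for (9). It identifies the leading term of $\Delta_n$ when $\sqrt{nK_n}=o(\Psi_n)$, as happens in both of the following families.

**Corollary 1.** *Consider the setting of Theorem 2.*

*(a) Suppose $P_{ji}=i^{-a_j+o(1)}$ with $a_j>1$, $j=1,2$. Put $\ell(x,y)=(a_1-1)x+(a_2-1)y$. Then*
$$\Delta_n\sim\frac{V\Gamma}{4}\,\frac n{\ln n},\qquad \Gamma=\max_{(x,y)\neq(0,0)}\frac{s(x,y)}{\ell(x,y)}.$$

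*(b) Suppose $-\ln P_{ji}\sim a_ji^b$ with $a_j,b>0$. Then*
$$\Delta_n\sim n^{\frac{b+1}{2b+1}}\min_{\tau>0}\Big\{\frac V{4\tau}+I\tau^{1+1/b}\Big\},\qquad I=\int_0^\infty\max_{x,y\ge0}\big[s(x,y)-(a_1x+a_2y)z^b\big]\,dz.$$

*Proof:* See Appendix F.

For the divergences in the table, power laws and geometric distributions ($b=1$) give, respectively,
$$\Delta_n\sim\frac{\phi(1)V}{4(a_1+a_2-2)}\,\frac n{\ln n}\qquad\text{and}\qquad \Delta_n\sim\frac32\,\frac{\big(\phi(1)nV/4\big)^{2/3}}{(a_1+a_2)^{1/3}}.$$
Thus Pearson's statistic is strictly better than Gutman's, which is strictly better than Hellinger's. On finite alphabets, (1) does not distinguish them.

We next optimize over all thresholds of level $\epsilon$. Let $\Phi_j(\mathbf m)=|\{i:m_i\ge j\}|$. Call $\mathbf m$ *plausible* if some null distribution $P$ satisfies $|\Phi_j(\mathbf m)-\mathbb E_P\Phi_j|\le2\sqrt{n/\epsilon}$ for all $j\ge1$. Define
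$$q^\circ(\mathbf m)=\begin{cases}q_{\epsilon/2}(\mathbf m),&\mathbf m\text{ plausible},\\ -1,&\text{otherwise}.\end{cases} \tag{10}$$
This rule does not involve $P_1$ or $P_2$.

**Theorem 3.** *Let $\mathcal Z=\mathbb N$ and let $D$ be regular. Let $\Delta_n^{\rm opt}$ be the infimum of $\Delta_n$ over all threshold rules of level $\epsilon$, including rules that depend on $(P_1,P_2)$.*

*(a) In case (a) of Corollary 1,*
$$\Delta_n^{\rm opt}\sim\frac{V\Gamma^{\rm opt}}4\,\frac n{\ln n},\qquad \Gamma^{\rm opt}=\sup_{\nu,\,\xi}\frac{\mathbb E\,s(\xi(M),M-\xi(M))}{\mathbb E\,\ell(\xi(M),M-\xi(M))}>0. \tag{11}$$
*Here $M$ is Poisson with mean $\nu>0$, and $\xi$ ranges over functions with $\xi(m)\in\{0,\dots,m\}$. The rule $q^\circ$ has level $\epsilon$ for every $n$ and attains (11).*

*(b) In case (b) of Corollary 1, $\Delta_n^{\rm opt}\asymp n^{(b+1)/(2b+1)}$.*

*Proof:* See Appendix G.

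For the divergences in the table and $a_1=a_2$, we have
$$\frac{\Gamma^{\rm opt}}{\Gamma}\le2\max_{\nu>0}\frac{1-(1+\nu)e^{-\nu}}{\nu}<0.6.$$
The permutation threshold is therefore optimal in order, but not in its constant. We do not determine the optimal constant in case (b).

### A. Proof Outline of Theorems 2 and 3

A rare symbol seen once in each sample adds nothing to $T$, but it raises the permutation threshold by about $s(1,1)$. If rare symbols supply a total slack $\kappa$, the frequent symbols can use it to increase $L$ in (3) by $\sqrt{nV\kappa}$. Formula (8) balances this gain against the probability of observing the rare symbols. The rule (10) limits the available slack, because occupancy counts under a null distribution resemble those of independent Poisson variables.

Three lemmas, all for regular $D$, make this precise. Let $m_0=2$ if $\phi(1)=\phi(-1)$, and $m_0=1$ otherwise.

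**Lemma 1.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for all large $n$ and all $\mathbf m$, both*
$$\mathbb E\Big[\big|T-\textstyle\sum_i\mu(m_i)\big|\ \Big|\ \mathbf m\Big]\qquad\text{and}\qquad\big|q_\epsilon(\mathbf m)-\textstyle\sum_i\mu(m_i)\big|$$
*are at most $\delta\Phi_{m_0}(\mathbf m)+C_\delta$. The expectation is under $H_0$.*

Call symbol $i$ *light* if $\max(nP_{1i},nP_{2i})<1$, and *heavy* otherwise. At most $K_n$ symbols are heavy.

**Lemma 2.** *There is a function $\omega$, with $\omega(t)\sim V/(4t)$ as $t\to\infty$, such that the following hold for all $t>0$.*

*(a) If acceptance implies $T\le q$, then $\Delta_n\le n\omega(t)+tq$.*

*(b) If acceptance implies $T\le\sum_i\pi(m_i)+r$, where $\pi(0)=0$ and $\pi\le\bar\pi$, then*
$$\Delta_n\le n\omega(t)+t(r+\bar\pi K_n)+\ln(e^2n)+\sum_{i\ \rm light}\ln Z_i,$$
$$Z_i=\sum_{x,y\ge0}\frac{(c_1u_i)^x(c_2v_i)^y}{x!\,y!}\,e^{t[\pi(x+y)-g(x,y)]}.$$

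**Lemma 3.** *Let $0<\kappa=o(n)$. For each $n$, let $\mathbf m$ be pooled counts, and let $(x_i,y_i)$ with $x_i+y_i=m_i$ be prescribed for $i$ in a set $U$. Let $I_{\rm odd}=\{i\notin U:m_i\text{ is odd}\}$. Suppose that $m_i/(2n)\to P_i^*$ for every $i$, that $|I_{\rm odd}|=o(\kappa)$, and that*
$$\sum_{i\in U}m_i+\sum_{i\notin U}\ln(1+m_i)+\sum_{i\in I_{\rm odd}}|\theta_i|=o(\sqrt{n\kappa}). \tag{12}$$
*Then, for large $n$, the prescribed values extend to a split with $\sum_{i\notin U}g(x_i,y_i)\le\kappa$ and*
$$\ln\big[\mathbb P^*(\mathbf x,\mathbf y)e^L\big]\ge\ln\mathbb P^*(\mathbf m)+\sum_{i\in U}\theta_i(x_i-y_i)+(1-o(1))\sqrt{nV\kappa}.$$

The lemmas are proved in Appendices A–C. Since Lemma 3 applies to arbitrary sequences, it holds uniformly over any family on which its hypotheses hold uniformly.

## VI. Asymptotics of Divergence Tests with Non-Invariant Divergences

Let $\mathcal Z$ be finite. Let $D\ge0$ be continuous on pairs of distributions, boundary included, and vanish exactly when its arguments agree. Assume that, for some norm on the vectors with zero sum,
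$$D(S\|R)=(1+o(1))\|S-R\|^2\qquad\text{as }S,R\to P^*. \tag{13}$$
Every divergence in the sense of [1, Def. 1] satisfies (13), with the quadratic norm given by its associated matrix $\mathbf A_{D,P^*}$. The squared total variation distance satisfies it too.

Let $G$ be a centered Gaussian vector with covariance ${\rm diag}(P^*)-P^*P^{*\mathsf T}$. Define $\zeta_\epsilon$ by $\Pr(\|G\|>\zeta_\epsilon)=\epsilon$, and put
$$\|\theta\|_\circ=\max\Big\{\sum_i\theta_iw_i:\ \sum_iw_i=0,\ \|w\|\le1\Big\}.$$

**Theorem 4.** *Under these assumptions, the test with the permutation threshold satisfies*
$$-\ln\beta_n=2nD_{\rm B}-\zeta_\epsilon\|\theta\|_\circ\sqrt{2n}+o(\sqrt n). \tag{14}$$
*No threshold rule with $\alpha_n(P^*)\le\epsilon$ exceeds the right-hand side of (14) by more than $o(\sqrt n)$.*

*Proof:* See Appendix H.

For a smooth divergence, $\zeta_\epsilon^2$ is a generalized chi-square quantile and $\|\theta\|_\circ^2=\mathbf c^{\mathsf T}\mathbf A_{D,P^*}^{-1}\mathbf c$, where $\mathbf c=(\theta_i-\theta_k)_{i<k}$. This is the two-sample counterpart of the formula in [9]. For an invariant divergence with constant $\eta$, we get $\zeta_\epsilon^2=\eta\,\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)$ and $\|\theta\|_\circ^2=V/(2\eta)$. Hence (1) is attained with level $\epsilon$ at every sample size, which a constant threshold may fail to do.

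Theorem 4 also shows that a non-invariant divergence can beat the Gutman test at a given alternative, as asked in [1]. Let $k\ge3$ and take the squared MMD
$$D(S\|R)=\Big(\sum_i\theta_i(S_i-R_i)\Big)^2+\delta\|S-R\|_2^2.$$
Then $\|\theta\|_\circ\le1$ and $2\zeta_\epsilon^2\to V\mathsf Q^{-1}_{\chi^2_1}(\epsilon)<V\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)$ as $\delta\to0$.

On infinite alphabets the improvement can be in the order itself, and it requires no tuning.

**Proposition 1.** *Let $\mathcal Z=\mathbb N$ and $\sup_i|\theta_i|<\infty$. The permutation test based on $T=\sum_i|x_i-y_i|$ satisfies*
$$\Delta_n\le C\sum_i\min\big(nP_i^*,\sqrt{nP_i^*}\big).$$

*Proof:* See Appendix I.

For example, let $P_{1i}\asymp P_{2i}\asymp i^{-a}$ with $a>2$. Total variation gives $\Delta_n=O(\sqrt n)$. By Theorem 3, every regular divergence with every threshold rule of level $\epsilon$ gives $\Delta_n\ge cn/\ln n$.

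## Appendix A: Proof of Lemma 1

The function $\phi(z)/z^2$, extended by the value $1$ at zero, is uniformly continuous. Its increments are therefore at most $\delta+C_\delta(z-z')^2$. Combining this with $|z^2-z'^2|\le\delta z^2+C_\delta(z-z')^2$ and renaming $\delta$, we get
$$|\phi(z)-\phi(z')|\le\delta z^2+C_\delta(z-z')^2,\qquad z,z'\in[-1,1]. \tag{15}$$

Give the $2n$ pooled observations independent fair signs, and let $\sigma_i$ be the sum of the signs attached to symbol $i$. Put $\varrho=\frac12|\sum_i\sigma_i|$, so that $\mathbb E\varrho^2=n/2$. Flip $\varrho$ uniformly chosen majority signs. The result is balanced and exchangeable, so the new sums $\sigma_i'$ have the conditional null law of $(x_i-y_i)_i$.

Given $\varrho$, the flipped set is by symmetry a uniform subset of size $\varrho$. Hence
$$\mathbb E(\sigma_i'-\sigma_i)^2\le4\,\mathbb E\Big[\frac{\varrho m_i}{2n}+\frac{\varrho^2m_i^2}{4n^2}\Big].$$
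Symbols with $m_i<m_0$ contribute exactly $\mu(m_i)$ to $T$. Summing over the remaining $J=\Phi_{m_0}(\mathbf m)$ symbols gives
$$\sum_i\frac{\mathbb E(\sigma_i'-\sigma_i)^2}{m_i}\le J\sqrt{2/n}+1.$$

Let $T_0=\sum_im_i\phi(\sigma_i/m_i)$. By (15), $\mathbb E|T-T_0|\le\delta J+C_\delta(J\sqrt{2/n}+1)$. By independence and (6), $\mathbb E|T_0-\sum_i\mu(m_i)|\le C\sqrt J\le\delta J+C_\delta$. This proves the first bound after renaming $\delta$.

Finally, $\Pr(T\ge q_\epsilon\mid\mathbf m)\ge\epsilon$ and $\Pr(T\le q_\epsilon\mid\mathbf m)\ge1-\epsilon$. The second bound follows from the first by Markov's inequality. ∎

## Appendix B: Proof of Lemma 2

Let $h_i=\max_{|z|\le1}\{\theta_iz-t\phi(z)\}\ge0$ and $\omega(t)=2\sum_iP_i^*(e^{h_i}-1)$. By definition,
$$\theta_i(x_i-y_i)-t\,g(x_i,y_i)\le m_ih_i. \tag{16}$$
The behavior of $\phi$ at zero and the bound $\phi(z)\ge cz^2$ give $th_i\to\theta_i^2/4$ as $t\to\infty$.

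If $|\theta_i|\le2ct$, then $h_i\le\theta_i^2/(4ct)\le|\theta_i|/2$. Otherwise $h_i\le|\theta_i|-ct$. In both cases $t(e^{h_i}-1)\le Ce^{|\theta_i|}$. Dominated convergence yields $t\omega(t)\to V/4$.

(a) Bound the indicator in (3) by $e^{t(q-T)}$ and apply (16). Then
$$e^{\Delta_n}\le e^{tq}\Big(\sum_iP_i^*e^{h_i}\Big)^{2n}\le e^{tq+n\omega(t)}.$$

(b) Bound the indicator by $\exp\{t(r+\sum_i\pi(m_i)-T)\}$. Under $\mathbb P^*$, the counts are independent Poisson variables of means $nP_i^*$, conditioned on both totals being $n$. That event has probability at least $1/(e^2n)$. Dropping the conditioning costs a factor $e^2n$, and the expectation is then at most a product over symbols, by Fatou's lemma.

By (16), the factor of a heavy symbol is at most $\exp\{t\bar\pi+2nP_i^*(e^{h_i}-1)\}$. By (2), the factor of a light symbol equals $e^{-2nP_i^*}Z_i\le Z_i$. Multiplying proves the claim. ∎

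## Appendix C: Proof of Lemma 3

Fix $0<\delta<1$ and a finite set $F$ on which $\theta$ is not constant. By the hypotheses, $F\cap U=\emptyset$ for large $n$. Define
$$\theta_i^F=\theta_i-\frac{\sum_{j\in F}P_j^*\theta_j}{P^*(F)},\qquad V_F=2\sum_{i\in F}P_i^*(\theta_i^F)^2,\qquad \tau=(1-\delta)\sqrt{\frac{\kappa}{nV_F}}.$$

Outside $F\cup U$, split with $|x_i-y_i|\le1$. These symbols contribute $o(\kappa)$ to $T$ and $o(\sqrt{n\kappa})$ to $L$. The total imbalance $\sum_{i\notin F}(x_i-y_i)$ is $o(\sqrt{n\kappa})$.

Since $\sum_{i\in F}P_i^*\theta_i^F=0$, rounding and then adjusting one coordinate gives a split with $\sum_ix_i=n$ and
$$x_i-y_i=2n\tau P_i^*\theta_i^F+o(\sqrt{n\kappa}),\qquad i\in F.$$
These differences are $o(m_i)$, so
$$\sum_{i\in F}g(x_i,y_i)=\big((1-\delta)^2+o(1)\big)\kappa,\qquad \sum_{i\in F}\theta_i(x_i-y_i)=(1-\delta+o(1))\sqrt{nV_F\kappa}.$$

Next,
$$\mathbb P^*(\mathbf x,\mathbf y\mid\mathbf m)=\binom{2n}{n}^{-1}\prod_i\binom{m_i}{x_i}\ge\prod_i\binom{m_i}{x_i}2^{-m_i}.$$
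For $i\in U$, the factor is at least $2^{-m_i}$. For the other occupied symbols it is at least $(1+m_i)^{-1}e^{-(x_i-y_i)^2/m_i}$. This follows from the method of types [18, Ch. 11] and the bound of relative entropy by the chi-square divergence. By (12), the logarithm of the product is at least $-O(\kappa)-o(\sqrt{n\kappa})=-o(\sqrt{n\kappa})$.

Since $V_F\to V$ as $F\uparrow\mathcal Z$, letting $F\uparrow\mathcal Z$ and $\delta\downarrow0$ sufficiently slowly completes the proof. ∎

## Appendix D: Proof of Theorem 1

We first construct pooled counts that are also used in Appendix E. Put $\lambda_i=nP_i^*$. Let $U$ be either empty or the set of light symbols, and let counts $m_i$, $i\in U$, with total $N=o(n)$ be given. Set $m_i=2\lfloor\lambda_i\rfloor$ for $i\notin U\cup\{1\}$, and choose $m_1$ so that the total is $2n$.

On $U$ the $\lambda_i$ are bounded, so $\sum_{i\in U}\lambda_i=O(B_n)$ and $|m_1-2\lambda_1|=O(N+B_n)$. Thus $m_i/(2n)\to P_i^*$ for every $i$, and $\sum_{i\notin U}\ln(1+m_i)=O(B_n)$. Outside $U$, only $m_1$ can be odd.

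The probability $\mathbb P^*(\mathbf m)$ is at least the product of the Poisson probabilities with means $2\lambda_i$. By Stirling's formula, the negative logarithm of the $i$th factor is $O(\ln(1+\lambda_i))$ for $i\notin U\cup\{1\}$. For $i=1$ it is $O(\ln n+(N+B_n)^2/n)$. Therefore
$$\ln\mathbb P^*(\mathbf m)\ge\sum_{i\in U}\ln\frac{\lambda_i^{m_i}}{m_i!}-O(N+B_n). \tag{17}$$

(a) Lemma 2(a) with $t=\frac12\sqrt{nV/q_n}\to\infty$ gives $\Delta_n\le(1+o(1))\sqrt{nVq_n}$. For the reverse bound, use the construction with $U=\emptyset$, in which all counts are even. Lemma 3 with $\kappa=q_n$ gives an accepted split. By (17), its contribution to the expectation in (3) is at least $\exp\{(1-o(1))\sqrt{nVq_n}\}$.

(b) The type-II error increases with the threshold, so the best threshold is the $(1-\epsilon)$-quantile of $T$ under $P$. By (a), it suffices to show that this quantile is asymptotic to $d_n$. For finite $\mathcal Z$, this follows from the central limit theorem and $\phi(z)\sim z^2$, which show that $T$ converges in law to $\chi^2_{k-1}$.

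Let $\mathcal Z=\mathbb N$. By (6), $d_n\asymp\mathbb E\Phi_1\asymp K_n(P)\to\infty$. Multinomial counts are negatively associated [16], so the indicators $\mathbf 1\{m_i\ge j\}$ have nonpositive covariances, and
$$\operatorname{Var}\Phi_j\le\mathbb E\Phi_j. \tag{18}$$
Since $\mu$ converges, for every $\delta>0$ there is a $j_0$ with
$$\Big|\sum_i\mu(m_i)-\sum_{j\le j_0}\big(\mu(j)-\mu(j-1)\big)\Phi_j\Big|\le\delta\Phi_1.$$
Together with (18) and Lemma 1, this gives $\mathbb E|T-d_n|=o(d_n)$. ∎

## Appendix E: Proof of Theorem 2

We have $Y_i(t)\le(u_i+v_i)e^{t\bar s}$, so $\Lambda_n(t)\le e^{t\bar s}K_n=o(n)$ for each fixed $t$. Hence $\Psi_n=o(n)$. Say that $(x,y)$ *dominates* $(x',y')$ if $x\ge x'$ and $y\ge y'$. In that case $u_i^xv_i^y\le u_i^{x'}v_i^{y'}$.

Fix a small $\delta>0$. In both bounds below, the constant multiplying $\sqrt{nK_n}$ does not depend on $\delta$ once $n$ is large. Letting $\delta\downarrow0$ then proves (9).

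### A. Upper Bound on $\beta_n$

By Lemma 1, Lemma 2(b) applies with $\pi(m)=\mu(m)+\delta\mathbf 1\{m\ge m_0\}$ and $r=C_\delta$. Put $\tilde s(x,y)=\pi(x+y)-g(x,y)$. Let $s_0$ be the smallest positive number among $s(1,1)$, $s(1,0)$, and $s(0,1)$.

We claim that, for small $\delta$, every $(x,y)$ with $\tilde s(x,y)>0$ dominates one of these three points with positive slack. This is clear if $x,y\ge1$, and also if $y=0$ and $s(1,0)>0$.

Suppose $y=0$ and $s(1,0)=\frac12(\phi(-1)-\phi(1))\le0$. Convexity gives $\phi(z)\le\phi(1)|z|$, and thus $\mu(x)\le\phi(1)\sqrt x$. For $x\ge2$, it follows that $s(x,0)\le\phi(1)(\sqrt x-x)\le-\phi(1)/2$. For $x=1$, either $s(1,0)<0$, or $s(1,0)=0$ and $m_0=2$. So $\tilde s(x,0)\le0$ for all $x$ when $\delta$ is small. The case $x=0$ is symmetric, and the claim follows.

Of $(x,y)$ and the dominated point, let $(x',y')$ be the one with the larger slack. Then $s(x',y')\ge s_0$, so
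$$\tilde s(x,y)+\delta\le(1+2\delta/s_0)\,s(x',y').$$
Let $t'=(1+2\delta/s_0)t$, and suppose $\delta t\ge c_1+c_2$. The terms of $Z_i$ with $\tilde s>0$ sum to at most $e^{c_1+c_2-\delta t}Y_i(t')\le Y_i(t')$. The other terms sum to at most $e^{c_1u_i+c_2v_i}$. Hence
$$\sum_{i\ \rm light}\ln Z_i\le\Lambda_n(t')+CK_n.$$

Choose $t_n$ attaining the infimum in (8) to within $1$. Since $\Psi_n=o(n)$, we have $t_n\to\infty$. Take $t'=\min(t_n,\sqrt{n/K_n})\to\infty$. As $\Lambda_n$ is increasing,
$$\frac{nV}{4t'}+\Lambda_n(t')\le\Psi_n+C\sqrt{nK_n}.$$
Also $C_\delta\le K_n$ for large $n$, and $tK_n\le\sqrt{nK_n}$. Lemma 2(b) now gives
$$\Delta_n\le\big(1+2\delta/s_0+o(1)\big)\Psi_n+C\sqrt{nK_n}.$$

### B. Lower Bound on $\beta_n$

*Reduction to finitely many configurations.* By (6), we can choose $j\ge1$ with $\mu(2j)\ge(1-\delta)\sup_{m\ge2j}\mu(m)$. Let $\mathcal S_\delta$ consist of $(j,j)$ and the points of $\mathcal S$ with $\min(x,y)<j$. This set is finite, because $\mu$ is bounded and $g(x,y)\ge c(x-y)^2/(x+y)$. Every $(x,y)\in\mathcal S$ dominates a point of $\mathcal S_\delta$ with slack at least $(1-\delta)s(x,y)$. Therefore
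$$\tilde Z_i(t):=1+\sum_{(x,y)\in\mathcal S_\delta}u_i^xv_i^ye^{ts(x,y)}\ge1+Y_i((1-\delta)t).$$

Let $U$ be the set of light symbols and $\tilde\Lambda(t)=\sum_{i\in U}\ln\tilde Z_i(t)$. This function is smooth, convex, increasing, unbounded, and at most $|\mathcal S_\delta|e^{t\bar s}K_n$. From now on, let $t$ minimize $nV/(4t)+\tilde\Lambda(t)$, and let $\tilde\Psi$ be the minimum. As before, $\tilde\Psi=o(n)$ and $t\to\infty$. Put
$$\kappa=\tilde\Lambda'(t)=\frac{nV}{4t^2}=o(n),\qquad\text{so that}\qquad t\kappa=\frac{nV}{4t}=\frac12\sqrt{nV\kappa}. \tag{19}$$

Evaluate (8) at $(1-\delta)\min(t,\sqrt{n/K_n})$. Each heavy symbol contributes at most $\ln2+\bar s\sqrt{n/K_n}$, so
$$(1-\delta)\Psi_n\le\tilde\Psi+C\sqrt{nK_n}. \tag{20}$$

If $\kappa\le K_n$, convexity gives $\tilde\Psi\le\tilde\Lambda(0)+\sqrt{nV\kappa}\le C\sqrt{nK_n}$ for large $n$. The required lower bound then follows from (4) and (20). It remains to treat those $n$ with $\kappa>K_n$; along them $\kappa\to\infty$.

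*Choice of the light symbols.* Draw $(x_i,y_i)$, $i\in U$, independently from $\{(0,0)\}\cup\mathcal S_\delta$, with probabilities $u_i^xv_i^ye^{ts(x,y)}/\tilde Z_i(t)$. Almost surely only finitely many pairs are nonzero. The total slack $W=\sum_{i\in U}s(x_i,y_i)$ has mean $\kappa$ and variance at most $\bar s\kappa$.

Let $\mathcal G$ be the set of configurations with $|W-\kappa|\le\sqrt{2\bar s\kappa}$. It has probability at least $1/2$. A configuration has probability $e^{tW-\tilde\Lambda(t)}\prod_{i\in U}u_i^{x_i}v_i^{y_i}$, so
$$\sum_{\mathcal G}\prod_{i\in U}u_i^{x_i}v_i^{y_i}\ge\tfrac12\exp\big\{\tilde\Lambda(t)-(1+o(1))t\kappa\big\}. \tag{21}$$
Since $\mathcal S_\delta$ is finite and has positive slacks, each configuration in $\mathcal G$ has bounded counts and $N=O(\kappa)$ observations in total.

*Completion.* Extend each configuration to pooled counts as in Appendix D. Then extend it to a split by Lemma 3, with $(1-\delta)\kappa$ in place of $\kappa$. The hypotheses hold uniformly, by (5) and $K_n<\kappa$.

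We have $\Phi_1(\mathbf m)\le K_n+N=O(\kappa)$. Lemma 1, applied with an arbitrarily small parameter, gives $q_\epsilon(\mathbf m)\ge\sum_{i\in U}\mu(m_i)-o(\kappa)$. Consequently
$$q_\epsilon(\mathbf m)-T\ge W-(1-\delta)\kappa-o(\kappa)>0,$$
and the split is accepted.

For $i\in U$, (2) gives $\lambda_i^{m_i}e^{\theta_i(x_i-y_i)}=(c_1u_i)^{x_i}(c_2v_i)^{y_i}$. By (17) and Lemma 3, the split contributes at least
$$\exp\big\{(1-o(1))\sqrt{(1-\delta)nV\kappa}\big\}\prod_{i\in U}u_i^{x_i}v_i^{y_i}$$
to the expectation in (3). Here we used $N+B_n=o(\sqrt{n\kappa})$. Distinct configurations give distinct splits. Summing over $\mathcal G$ and using (19) and (21), we obtain
$$\Delta_n\ge\tilde\Lambda(t)+\big(2\sqrt{1-\delta}-1-o(1)\big)\frac{nV}{4t}\ge(1-2\delta-o(1))\tilde\Psi.$$
With (20), this is the required lower bound. ∎

## Appendix F: Proof of Corollary 1

(a) For $1/a_j<p\le1$, we have $K_N(P_j)\le\sum_i(NP_{ji})^p=O(N^p)$. Thus $K_n=O(n^{1-c})$, and the remainder in (9) is $o(n/\ln n)$.

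Let $t=\tau\ln n$, let $\gamma>0$ satisfy $\gamma\tau<1$, and put $n_j=n^{1+\gamma\tau(a_j-1)}$. The exponent of $n_j$ is smaller than $a_j$. Therefore
$$u_i^xv_i^ye^{t\gamma\ell(x,y)}\le(n_1P_{1i})^x(n_2P_{2i})^y,\qquad K_{n_1}(P_1)+K_{n_2}(P_2)=O(n^{1-c}). \tag{22}$$

Take $\gamma=\Gamma$. If both $n_jP_{ji}\le1$, then $Y_i(t)\le n_1P_{1i}+n_2P_{2i}$. For every $i$, $\ln(1+Y_i(t))=O(\ln n)$. So $\Lambda_n(t)=O(n^{1-c}\ln n)$, and $\Psi_n\le(1+o(1))nV/(4\tau\ln n)$ whenever $\Gamma\tau<1$.

Now let $\Gamma\tau>1$, and let $(x,y)$ attain $\Gamma$. For $n<i\le2n$ and $t\ge\tau\ln n$,
$$Y_i(t)\ge n^{\tau s(x,y)-\ell(x,y)+o(1)}\ge1.$$
So $\Lambda_n(t)\ge n\ln2$ for such $t$. For smaller $t$, the first term in (8) is at least $nV/(4\tau\ln n)$. Letting $\tau\to1/\Gamma$ from either side proves (a).

(b) Here $K_n=O((\ln n)^{1/b})$, so the remainder in (9) is negligible. Let $t=\tau n^{b/(2b+1)}$ and $i=\lceil zt^{1/b}\rceil$ with $z>0$. Then $-t^{-1}\ln u_i\to a_1z^b$ and $-t^{-1}\ln v_i\to a_2z^b$. Since $s$ is bounded above, only finitely many $(x,y)$ matter, and $t^{-1}\ln(1+Y_i(t))$ converges to the integrand of $I$. It is also bounded by $\bar s+1$ for large $n$.

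We have $Y_i(t)\le e^{t\bar s}n(P_{1i}+P_{2i})$, so the symbols $i>z_0t^{1/b}$ contribute $o(1)$ when $z_0$ is large. Bounded convergence gives $\Lambda_n(t)\sim It^{1+1/b}$, where $0<I<\infty$.

After division by $n^{(b+1)/(2b+1)}$, the objective in (8) is a convex function of $\tau$ that converges pointwise to $V/(4\tau)+I\tau^{1+1/b}$. This limit diverges at $0$ and at $\infty$, so the infima converge. ∎

## Appendix G: Proof of Theorem 3

Choosing $\xi(m)$ to minimize $g(\xi,m-\xi)$ makes every slack nonnegative, with $s(1,1)>0$. Hence $\Gamma^{\rm opt}>0$.

### A. Upper Bound on $\beta_n$

In case (b), the upper bound follows from Corollary 1. Consider case (a).

By (18), $\sum_j\operatorname{Var}\Phi_j\le\sum_j\mathbb E\Phi_j=2n$ under every null distribution. By Chebyshev's inequality, $\mathbf m$ fails to be plausible with probability at most $\epsilon/2$. So $q^\circ$ has level $\epsilon$.

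Fix $\gamma_0>\Gamma^{\rm opt}$, and let
$$\psi(m)=\max_{x+y=m}\big[s(x,y)-\gamma_0\ell(x,y)\big].$$
Then $\psi(0)=0$ and $-Cm\le\psi(m)\le\bar s-cm$. By the definition of $\Gamma^{\rm opt}$, we have $\mathbb E\psi(M)\le-c\nu$ for $M$ Poisson with any mean $\nu$.

Put $w=\max(\psi,-A)$. We claim that, for large $A\ge1$,
$$\mathbb E\,w(M)\le0\qquad\text{for all }\nu\ge0. \tag{23}$$
For $\nu$ beyond some $\nu_0$ independent of $A$, this holds because $\mathbb E\max(\psi(M),-1)\to-1$ as $\nu\to\infty$. For $\nu\le\nu_0$, use $0\le w(m)-\psi(m)\le C^2m^2/A$. It gives $\mathbb Ew(M)\le-c\nu+C^2(\nu+\nu^2)/A\le0$ for large $A$.

The total variation distance between ${\rm Bin}(2n,p)$ and the Poisson law of the same mean is at most $p$ [17]. Hence (23) implies $\mathbb E_P\sum_iw(m_i)\le2\|w\|_\infty$ for every $P$. Since $w$ is eventually constant,
$$\sum_iw(m_i)=\sum_j\big(w(j)-w(j-1)\big)\Phi_j$$
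is a fixed finite linear combination of the $\Phi_j$. Thus every plausible $\mathbf m$ satisfies $\sum_iw(m_i)\le C\sqrt n$.

By Lemma 1 with $\epsilon/2$ in place of $\epsilon$, Lemma 2(b) applies with $r=O(\sqrt n)$ and
$$\pi(m)=\mu(m)-w(m)+\delta\mathbf 1\{m\ge1\}.$$
Since $w\ge\psi$, we have $\pi(x+y)-g(x,y)\le\gamma\ell(x,y)$, where $\gamma=\gamma_0+\delta/\min_j(a_j-1)$.

Take $t=\tau\ln n$ with $\gamma\tau<1$. By (22),
$$\ln Z_i\le\min\big\{c_1n_1P_{1i}+c_2n_2P_{2i},\ c_1+c_2+t\bar\pi\big\},$$
and these terms sum to $O(n^{1-c}\ln n)$. Therefore $\Delta_n\le(1+o(1))nV/(4\tau\ln n)$. Now let $\tau\uparrow1/\gamma$, $\delta\downarrow0$, and $\gamma_0\downarrow\Gamma^{\rm opt}$.

### B. Lower Bound on $\beta_n$

Take any sequence of rules $q$ of level $\epsilon$. Fix $\nu$ and $\xi$ for which the numerator $\sigma$ in (11) is positive. Fix $\tau>0$, and let
$$N=\lfloor\tau n/\ln^2n\rfloor\ \text{ in case (a)},\qquad N=\lfloor\tau n^{1/(2b+1)}\rfloor\ \text{ in case (b)}.$$
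In both cases $K_n=o(N)$ and $N=o(n)$.

Let $U=\{N+1,\dots,2N\}$. Consider the null distribution $P$ that equals $\nu/(2n)$ on $U$ and is proportional to $P^*$ elsewhere. Since $nP_i^*\to0$ uniformly on $U$, we have $P_i\le P_i^*$ off $U$ for large $n$. Also $\sup_i|P_i-P_i^*|\to0$. Under $P$, the following hold with probability tending to one.

1. For each fixed $h$ with $|h(m)|\le Cm$, we have $\sum_{i\in U}h(m_i)=N(\mathbb Eh(M)+o(1))$. This is Chebyshev's inequality, since any two of these counts converge, with all moments, to independent Poisson variables.
2. The hypotheses of Lemma 3 hold for any $\kappa\asymp N$. Indeed, $\sup_i|m_i/(2n)-P_i^*|\to0$ in probability and $\mathbb E|I_{\rm odd}|=O(K_n)$. By Jensen's inequality, $\mathbb E\sum_{i\notin U}\ln(1+m_i)\le2B_n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{i\in I_{\rm odd}}|\theta_i|\le\sum_i|\theta_i|\min(1,2nP_i^*)=O(\sqrt{nK_n}).$$
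3. We have $T\ge\sum_{i\in U}\mu(m_i)-o(N)$. This follows from Lemma 1, since $\mathbb E\Phi_1=O(N)$.

The test accepts under $P$ with probability at least $1-\epsilon$. So there is a set $\mathcal M$ of pooled counts, of probability at least $(1-\epsilon)/2$ under $P$, on which the following hold uniformly: property 2, property 1 for the finitely many functions used below, and
$$q(\mathbf m)\ge\sum_{i\in U}\mu(m_i)-o(N).$$

For $\mathbf m\in\mathcal M$, prescribe $x_i=\xi(m_i)$ on $U$, and apply Lemma 3 with $\kappa=(1-\delta)\sigma N$. The resulting split is accepted, because $q(\mathbf m)-T\ge\sigma N-\kappa-o(N)>0$. Write $\mathbb P_P$ for the law of the pooled counts under $P$. By (2) and $P_i\le P_i^*$ off $U$,
$$\frac{\mathbb P^*(\mathbf m)}{\mathbb P_P(\mathbf m)}\,e^{\sum_{i\in U}\theta_i(x_i-y_i)}\ge\prod_{i\in U}\Big(\frac{2c_1nP_{1i}}{\nu}\Big)^{x_i}\Big(\frac{2c_2nP_{2i}}{\nu}\Big)^{y_i}. \tag{24}$$

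In case (a), the logarithm of the right-hand side is $-(\bar\ell+o(1))N\ln n$, where $\bar\ell$ is the denominator in (11). Summing over $\mathcal M$ in (3) gives
$$\Delta_n\ge\Big(\sqrt{(1-\delta)V\sigma\tau}-\bar\ell\tau-o(1)\Big)\frac n{\ln n}.$$
Letting $\delta\downarrow0$ and maximizing over $\tau$ yields the coefficient $V\sigma/(4\bar\ell)$. Its supremum over $\nu$ and $\xi$ is $V\Gamma^{\rm opt}/4$.

In case (b), the logarithm of the right-hand side of (24) is at least $-CN^{b+1}$ for large $n$, with $C$ independent of $\tau$. Thus
$$\Delta_n\ge\big(c\sqrt\tau-C\tau^{b+1}-o(1)\big)n^{(b+1)/(2b+1)},$$
and the coefficient is positive for small $\tau$. ∎

## Appendix H: Proof of Theorem 4

### A. Upper Bound on $\beta_n$

Under $H_0$, the hypergeometric variance formula gives
$$\mathbb E\big[(x_i-y_i)^2\mid\mathbf m\big]=\frac{m_i(2n-m_i)}{2n-1}\le m_i. \tag{25}$$
Markov's inequality and the uniform continuity of $D$ then yield $\max_{\mathbf m}q_\epsilon(\mathbf m)=o(n)$. By compactness, every accepted split satisfies $\|\mathbf x-\mathbf y\|=o(n)$, and hence $L=o(n)$, uniformly.

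For each $\delta>0$, the event $\|\mathbf m/(2n)-P^*\|>\delta$ has exponentially small probability under $\mathbb P^*$. So there are $\delta_n\to0$ such that the event $\|\mathbf m/(2n)-P^*\|>\delta_n$ contributes at most $1$ to the expectation in (3).

Along any sequence with $\mathbf m/(2n)\to P^*$, the conditional null law of $(\mathbf x-\mathbf y)/\sqrt{2n}$ converges to that of $G$. This is the central limit theorem for sampling without replacement [14]. By (13), $T$ converges in conditional law to $2\|G\|^2$, whose distribution function is continuous and strictly increasing on $[0,\infty)$. Thus $q_\epsilon(\mathbf m)\to2\zeta_\epsilon^2$, uniformly over $\|\mathbf m/(2n)-P^*\|\le\delta_n$.

For accepted splits of such $\mathbf m$, both empirical distributions tend to $P^*$. So (13) gives $\|\mathbf x-\mathbf y\|\le(\zeta_\epsilon+o(1))\sqrt{2n}$. Hence $L\le(\zeta_\epsilon\|\theta\|_\circ+o(1))\sqrt{2n}$, and (3) gives the upper bound.

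### B. Lower Bound on $\beta_n$

Let the rule $q$ satisfy $\alpha_n(P^*)\le\epsilon$, and fix $0<z'<z<\zeta_\epsilon$. Under $\mathbb P^*$, $T$ converges in law to $2\|G\|^2$. Therefore
$$\mathbb P^*\big(q(\mathbf m)\ge2z^2\big)\ge1-\epsilon-\mathbb P^*(T<2z^2)$$
is bounded away from zero for large $n$. It follows that some $\mathbf m=2nP^*+O(\sqrt n)$ satisfies $q(\mathbf m)\ge2z^2$.

Let $w$ attain $\|\theta\|_\circ$, and choose a split of $\mathbf m$ with $\mathbf x-\mathbf y=z'\sqrt{2n}\,w+O(1)$. By (13), it is accepted for large $n$. Both count vectors are within $O(\sqrt n)$ of $nP^*$, so the split has probability $n^{-O(1)}$ under $\mathbb P^*$. Hence
$$\Delta_n\ge z'\|\theta\|_\circ\sqrt{2n}-O(\ln n).$$
Letting $z'\uparrow\zeta_\epsilon$ completes the proof. ∎

## Appendix I: Proof of Proposition 1

By (25) and Markov's inequality, $q_\epsilon(\mathbf m)\le\epsilon^{-1}\sum_i\sqrt{m_i}$. Acceptance therefore implies $L\le A\sum_i\sqrt{m_i}$, with $A=\epsilon^{-1}\sup_i|\theta_i|$. Poissonizing as in Appendix B gives
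$$\Delta_n\le\ln(e^2n)+\sum_i\ln\mathbb E\,e^{A\sqrt{M_i}},$$
where $M_i$ is Poisson with mean $2\lambda_i=2nP_i^*$.

If $\lambda_i<1$, the bound $\sqrt m\le m$ shows that the $i$th term is at most $2\lambda_i(e^A-1)$. If $\lambda_i\ge1$, the bound $\sqrt m\le\sqrt{\lambda_i}+m/\sqrt{\lambda_i}$ shows that it is at most
$$A\sqrt{\lambda_i}+2\lambda_i\big(e^{A/\sqrt{\lambda_i}}-1\big)\le C\sqrt{\lambda_i}.$$
Finally, $\ln(e^2n)=O(\min(\lambda_1,\sqrt{\lambda_1}))$. ∎
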